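# Lower Bounds for Linear and Second-Order Cone Formulations of Wasserstein Barycenter under Euclidean Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Raghvendra, Shirzadian, and Yao compute a $(1+\varepsilon)$-approximate 1-Wasserstein barycenter of $k$ distributions on $n$ points in $\mathbb{R}^d$ by solving a linear program of size $O(nk\varepsilon^{-2d}\log n)$. Their program is built from the points alone, and the masses enter only on its right-hand side. We ask how small a program of this kind can be.

For every fixed $d\ge2$, we show that the best exponent of $1/\varepsilon$ in a size bound near-linear in $n$ lies between $(d-1)/2$ and $(d+1)/2$. The lower bound is unconditional and needs only a constant number of distributions. It applies to linear programs, to second-order cone programs, and to every program made of linear equations and convex constraints on boundedly many variables each. We also show that an exact linear program of this kind needs $2^{\Omega(k)}$ inequalities, even in the plane with at most two points per distribution. These bounds concern the size of programs, not the running time of arbitrary algorithms.

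## 1 Introduction

The Wasserstein barycenter problem optimizes over all distributions on $\mathbb{R}^d$, so a common first step is to replace it with a finite convex program. One chooses candidate points for the support, connects them to the input points by a sparse network, and passes the resulting program to a solver. The near-linear approximation scheme of Agarwal et al. [1] follows this plan. Its solver updates every flow variable in every iteration, and the factor $\varepsilon^{-2d}$ in its running time comes from the size of the program.

A better candidate set or a better spanner would shrink this program. One could also give up networks, introduce variables with no geometric meaning, or use cone constraints, which express the Euclidean norm exactly. This paper determines how much all such changes can gain, up to an additive constant in the exponent.

**1.1 Problem statement.** Let $\boldsymbol X=\langle X_1,\dots,X_k\rangle$ be finite subsets of $\mathbb{R}^d$ whose union $X$ has at most $n$ points. An *input* is a family $\boldsymbol\mu=\langle\mu_1,\dots,\mu_k\rangle$, where $\mu_i$ is a probability distribution on $X_i$; zero masses are allowed. Let $w$ be the 1-Wasserstein distance under the Euclidean metric, and let $\mathrm{opt}(\boldsymbol\mu)=\min_\nu\sum_i w(\nu,\mu_i)$.

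For a *tuple* $\boldsymbol x\in\prod_iX_i$, set $c(\boldsymbol x)=\min_z\sum_i\|z-x_i\|$, and call a minimizer $z$ a *median* of $\boldsymbol x$. We use the standard identity (see [4])

$$\mathrm{opt}(\boldsymbol\mu)=\min\ \mathbb{E}[c(\boldsymbol x)],\tag{1.1}$$

where the minimum is over random tuples with marginals $\mu_1,\dots,\mu_k$. One inequality follows by gluing the $k$ transport plans along $\nu$, and the other by taking $\nu$ to be the law of the median.

**Formulations.** A *program of size $s$ and arity $q$* has the following parts:

- finitely many real variables, which include the masses $\mu_i(x)$;
- an affine objective $\omega$ and any number of linear equations;
- $s$ constraints, each requiring a block of at most $q$ variables to lie in a convex set.

We require that the masses form an input at every feasible point, which takes at most $\sum_i|X_i|$ constraints. The coefficients and convex sets may depend on $\boldsymbol X$ and $\varepsilon$ in any way. Let $\mathrm{val}(\boldsymbol\mu)$ be the infimum of $\omega$ over the feasible points with masses $\boldsymbol\mu$. The program is an *$\varepsilon$-formulation* for $\boldsymbol X$ if, for every input,

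$$\mathrm{opt}(\boldsymbol\mu)\le\mathrm{val}(\boldsymbol\mu)\le(1+\varepsilon)\,\mathrm{opt}(\boldsymbol\mu).\tag{1.2}$$

A *randomized $\varepsilon$-formulation* of size $s$ is a random program of size at most $s$ that always satisfies the left inequality and, for each input, satisfies the right one with probability at least $1/2$.

After adding slack variables, a linear program (LP) with $s$ inequalities has size $s$ and arity 1. A second-order cone program of total cone dimension $s$ can be written with size $O(s)$ and arity 3. Entropy terms, exponential cones, and semidefinite blocks of bounded order also have bounded arity. By Markov's inequality, the flow LP of [1] is a randomized $O(\varepsilon)$-formulation, and its size is $O(nk\varepsilon^{-2d}\log n)$.

**1.2 Related work.** Identity (1.1) is an exact LP with one variable per tuple; see [5, 10] for related LPs under the squared distance. Wang and Xie [27] give approximate candidate supports of size $(nk)^{O(1/\varepsilon)}$ for the squared distance in any dimension. Altschuler and Boix-Adserà showed that the barycenter problem is NP-hard when $d$ is part of the input [4]. For fixed $d$, they solve it in time polynomial in $n$, $k$, and the number of bits of precision by using a separation oracle [3]. Lin et al. [20] showed that the standard fixed-support LP is not a minimum-cost flow problem. We know of no earlier superlinear lower bound for arbitrary LP formulations of barycenters in fixed dimension.

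The closest geometric bound is due to Bhore and Tóth [9], following Le and Solomon [19]: Euclidean Steiner $(1+\varepsilon)$-spanners may need $\Omega(n\varepsilon^{-(d-1)/2})$ edges. This limits flow LPs on geometric spanners, but their example is not equally hard for other LPs. It consists of two parallel grids that force $\Omega(\varepsilon^{1-d})$ edges, whereas the gadget of Section 4 routes mass between these grids with $O(\varepsilon^{-(d+1)/2}\log\varepsilon^{-1})$ inequalities.

We use the connection between formulations and matrix factorizations, due to Yannakakis [28] for LPs and to Gouveia et al. [18] for general cones. Fawzi [15] and Saunderson [25] showed that certain non-polyhedral cones have no exact lift to a product of small cones. In our setting a finite LP always exists, and we need a quantitative bound that survives approximation.

**1.3 Summary of results.** Our main result (Section 3) is the following lower bound.

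**THEOREM 1.1.** *For every $d\ge2$ and $\eta\in(0,1)$ there is an integer $k=k(d,\eta)$ with the following property. Fix $q\ge1$. For all sufficiently large $n$ and sufficiently small $\varepsilon\ge0$, there are sets $X_1,\dots,X_k\subset\mathbb{R}^d$, with at most $n$ points in total, for which every randomized $\varepsilon$-formulation of arity $q$ has size*

$$\Omega\!\left(n\cdot\min\{n,\varepsilon^{-1/2}\}^{\,d-1-\eta}\right).$$

In particular, formulations of bounded arity cannot have size $f(d,k)\cdot(n/\varepsilon)^{o(d)}$ for any function $f$. Agarwal et al. ask whether the exponential dependence on the dimension can be removed. The answer is negative for every algorithm that writes down such a formulation.

The proof rests on a purely combinatorial statement (Section 2).

**THEOREM 1.2.** *Fix integers $1\le t<k$ and $q\ge1$. Let $E$ and $F$ be families of $k$-subsets of a finite set $U$. Suppose that distinct members of $E$ share at most $t$ elements, and that each member of $E$ intersects at most $\Delta$ members of $F$, where $\Delta\ge1$. Call $y\subseteq U$ free if it contains no member of $F$. If the matrix*

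$$M(e,y)=k-\tfrac12-|e\cap y|\qquad(e\in E,\ y\text{ free})$$

*is a sum of $s$ entrywise nonnegative matrices of rank at most $q$, then $s=\Omega\big(|E|\,\Delta^{-t(3t+4)/(k-t)}\big)$.*

When $k$ is much larger than $t$, almost one summand per row is needed. To apply this, we place the sets $X_i$ on short segments and construct dual weights that are nearly tight on an entire $d$-dimensional ball of possible medians. A grid in this ball supplies the family $E$.

Next (Section 4), we show that the exponent of $1/\varepsilon$ in Theorem 1.1 is within $1+\eta/2$ of the truth.

**THEOREM 1.3.** *For fixed $d$, every $\boldsymbol X$, and $\varepsilon\in(0,1/2)$, there is an LP of size $O(nk\varepsilon^{-(d+1)/2}\log^2\varepsilon^{-1})$ that is an $\varepsilon$-formulation for $\boldsymbol X$.*

On a tree, the flow LP of [1] is exact and has size $O(nk)$. Our last result (Section 5) shows that nothing similar holds in the plane.

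**THEOREM 1.4.** *Let $k$ be a sufficiently large multiple of 4, and let $b\ge2$. There are sets $X_1,\dots,X_k\subset\mathbb{Q}^2$ of at most $b$ points each for which every LP that is a $0$-formulation has at least $b^{k/9}$ inequalities, even with arbitrary real coefficients.*

Thus the planar problem can be solved to high precision in polynomial time [3], yet, like perfect matching [24], it has no exact LP of polynomial size.

## 2 Decomposing the Slack Matrix of a Set System

In this section we prove Theorem 1.2. Hidden constants depend only on $k$ and $q$. We construct signed weights under which $M$ has a large negative average, while every nonnegative summand of small rank has an almost nonnegative average.

Testing a factorization against signed weights follows Chan et al. [12], and our weights are a truncated planted density, as in Barak et al. [7]. Sunflowers play a related role in monotone circuit lower bounds [2] and in lifting theorems [22].

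**2.1 Signed weights.** Set

$$p=\frac{\Delta^{-1/(k-t)}}{8k2^k},\qquad G=2^kp^{-t},\qquad\gamma=\frac1{4k}.$$

Let $y$ contain each element of $U$ independently with probability $p$. Obtain $\hat y$ from $y$ by deleting the union of all members of $F$ contained in $y$. Then $\hat y$ is free. Define $\chi_u=\mathbf 1[u\in y]/p-1$, and for $e\in E$ set

$$g_e=\gamma+\sum_{S\subseteq e,\ |S|\le t}\ \prod_{u\in S}\chi_u .$$

The variables $\chi_u$ are independent, have mean zero, and satisfy $|\chi_u|\le1/p$. Hence $|g_e|\le G$.

**LEMMA 2.1.** *For every $e\in E$, $\ \mathbb{E}[g_eM(e,\hat y)]\le-1/8$.*

*Proof.* We have $\mathbb{E}[g_e]=1+\gamma$. For $u\in e$, the only sets $S$ that contribute to $\mathbb{E}[g_e\mathbf 1[u\in y]]$ are $\varnothing$ and $\{u\}$, so this expectation is $\gamma p+p+(1-p)\ge1$. Therefore

$$\mathbb{E}\big[g_e\,(k-\tfrac12-|e\cap y|)\big]\le(1+\gamma)(k-\tfrac12)-k\le-\tfrac14 .$$

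The sets $e\cap y$ and $e\cap\hat y$ differ only if $y$ contains a member of $F$ that intersects $e$. Replacing $y$ by $\hat y$ in the second factor thus changes the expectation by at most $kG\Delta p^k\le1/8$. ∎

**2.2 Summands of small rank.** A *sunflower with core $K$* is a family of sets that contain $K$ and are pairwise disjoint outside $K$. We need the following variant of the Erdős–Rado lemma [14].

**LEMMA 2.2.** *Any $N$ members of $E$ include a sunflower with at least $N^{1/(t+1)}/k$ members and a core of size at most $t$.*

*Proof.* Let $r=N^{1/(t+1)}$. Among the sets $K$ with $|K|\le t$ that lie in at least $N/r^{|K|}$ of the members, choose a largest one. The empty set qualifies, so $K$ exists.

If $|K|=t$, then at least $r$ members contain $K$, and they form a sunflower. Otherwise, each element outside $K$ lies in fewer than $N/r^{|K|+1}$ of the members containing $K$. Repeatedly pick a member containing $K$ and discard all those that meet it outside $K$. This picks at least $r/k$ members. ∎

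Let $A$ be one of the summands of $M$, so that $0\le A\le k$. We may assume that its rank is exactly $q$. Choose $q$ rows spanning a parallelepiped of maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence

$$A(e,\hat y)=\langle\alpha_e,\beta\rangle,$$

where $\alpha_e\in[-1,1]^q$ is fixed and $\beta\in[0,k]^q$ depends on $y$.

**LEMMA 2.3.** *There is a constant $C_0$ such that every subfamily of $E$ with $N\ge C_0G^{3(t+1)}$ members has a nonempty subfamily $S$ satisfying*

$$\mathbb{E}\sum_{e\in S}g_eA(e,\hat y)\ge-O(G/N^2).$$

*Proof.* Set $\delta=N^{-3}$, $\Lambda=G\sqrt{8q\ln N}$, and $\theta=\gamma/\Lambda$. Start with the sunflower $S$ of Lemma 2.2, and let $K$ be its core. We first prune $S$, in the manner of outlier removal [13]. Define

$$H=\delta^2I+\sum_{e\in S}\alpha_e\alpha_e^{\top}.$$

While some $e\in S$ has $\alpha_e^\top H^{-1}\alpha_e>\theta^2$, delete $e$ and update $H$. A deletion multiplies $\det H$ by $1-\alpha_e^\top H^{-1}\alpha_e\le\exp(-\theta^2)$, and throughout we have $\delta^{2q}\le\det H\le(\delta^2+N)^q$. The number of deletions is therefore at most

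$$q\theta^{-2}\ln(1+N^7)=O(G^2\log^2N).$$

For large $C_0$ this is less than $N^{1/(t+1)}/k$, so the final $S$ is nonempty. It does not depend on $y$.

With the final $H$, put $a_e=H^{-1/2}\alpha_e$ and $b=H^{1/2}\beta$. For $e\in S$ we have $\|a_e\|\le\theta$ and $\langle a_e,b\rangle=A(e,\hat y)\ge0$. Moreover, $\sum_{e\in S}a_ea_e^\top\preceq I$. Since $\delta\|\beta\|\le\|b\|$,

$$\|b\|^2=\delta^2\|\beta\|^2+\sum_{e\in S}\langle a_e,b\rangle^2\le\|b\|\Big(\delta\|\beta\|+\theta\sum_{e\in S}\langle a_e,b\rangle\Big).\tag{2.1}$$

Now condition on $y\cap K$. The weights $g_e$, $e\in S$, become independent. Because $|K|\le t$, they have the common mean

$$\bar g=\gamma+\prod_{u\in K}(1+\chi_u)\ge\gamma.$$

Let $\zeta=\sum_{e\in S}(g_e-\bar g)a_e$. By Hoeffding's inequality, each coordinate of $\zeta$ exceeds $G\sqrt{8\ln N}$ in absolute value with probability at most $2N^{-4}$. So $\|\zeta\|\le\Lambda$ except with probability $2qN^{-4}$. When $\|\zeta\|\le\Lambda$, inequality (2.1) gives

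$$\sum_{e\in S}g_e\langle a_e,b\rangle\ge\gamma\sum_{e\in S}\langle a_e,b\rangle-\Lambda\|b\|\ge-\Lambda\delta\|\beta\|\ge-O(G/N^2).$$

In all cases the sum is at least $-NGk$. Taking expectations proves the lemma. ∎

*Proof of Theorem 1.2.* Fix a summand $A$. Starting from $E$, remove the subfamilies given by Lemma 2.3 until fewer than $C_0G^{3(t+1)}$ members remain. The successive values of $N$ are distinct, and each remaining member contributes at least $-Gk$. Hence

$$\mathbb{E}\sum_{e\in E}g_eA(e,\hat y)\ge-O(G)\sum_{N\ge1}N^{-2}-C_0kG^{3t+4}\ge-O(G^{3t+4}).$$

Summing over the $s$ summands and using Lemma 2.1, we obtain $|E|/8\le s\cdot O(G^{3t+4})$. The theorem follows because $G=O(\Delta^{t/(k-t)})$. ∎

## 3 Lower Bound in Euclidean Space

We outline the proof of Theorem 1.1 (Section 3.1), construct the instance (Sections 3.2 and 3.3), and then apply Theorem 1.2 (Section 3.4). Hidden constants depend only on $d$, $\eta$, and $q$.

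**3.1 High-level overview.** Each $X_i$ consists of $2m+1$ equally spaced points on a short segment tangent to the unit sphere. We assign dual weights to these points so that every location $z$ near the origin selects a nearly tight tuple. The $i$th point of this tuple records, approximately, the projection of $z$ onto the $i$th segment. A few projections determine $z$, so we obtain $\Omega(m^d)$ nearly tight tuples with small pairwise intersections. Changing the weights by roughly $m^{-2}$ on a free set produces the matrix $M$ of Theorem 1.2. A formulation must detect these changes once $\varepsilon$ is slightly below $m^{-2}$.

**3.2 Flat dual weights.** Set $L=\lceil2d/\eta\rceil$ and $t=2d-2$. Choose an integer $B\ge(2L)^d$ so large that $k=2dB$ satisfies

$$d\,t(3t+4)/(k-t)\le\eta/2.\tag{3.1}$$

Take $B$ independent, uniformly random orthonormal bases of $\mathbb{R}^d$. For each basis $(b_1,\dots,b_d)$, each $l$ modulo $d$, and each sign, form the pair $(u,v)=(\pm b_{l+1},b_l)$. This gives $k$ orthonormal pairs $(u_i,v_i)$. Almost surely the $u_i$ are distinct and the following hold:

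- **(D1)** $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=\sum_iv_iv_i^\top=(k/d)I$.
- **(D2)** The vectors $v_i$ for any $t+1$ distinct indices span $\mathbb{R}^d$.
- **(D3)** For each $j<2L$, the powers $\langle v_i,z\rangle^j$ span the homogeneous polynomials of degree $j$ in $z$.

Property (D1) is immediate. For (D2), any $2d-1$ indices involve at least $d$ distinct basis vectors, which are almost surely independent. For (D3), the space in question has dimension at most $B$ and is spanned by powers of linear forms. The power of a random linear form therefore almost surely avoids any given proper subspace, so one vector from each basis suffices. Fix such pairs, and let $x_i(\tau)=u_i+\tau v_i$.

**LEMMA 3.1.** *There are polynomials $h_i$ and smooth functions $T_i(z)=(d-1)\langle v_i,z\rangle+O(\|z\|^2)$ such that, for $z\in\mathbb{R}^d$ and $\boldsymbol\tau\in\mathbb{R}^k$ near the origin,*

$$\sum_i\big(\|z-x_i(\tau_i)\|+h_i(\tau_i)\big)=\Theta\Big(\sum_i(\tau_i-T_i(z))^2\Big)+O(\|z\|^{2L}).$$

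*The first term on the right is nonnegative, and the second may have either sign.*

*Proof.* Let $\kappa=1/(d-1)$. Consider any polynomials $h_i(\tau)=-1+(\kappa-1)\tau^2/2+O(\tau^3)$, and put $f_i(z,\tau)=\|z-x_i(\tau)\|+h_i(\tau)$. Up to terms of order three,

$$f_i(z,\tau)=-\langle u_i,z\rangle+\tfrac12\|z\|^2-\tfrac12\langle u_i,z\rangle^2-\tau\langle v_i,z\rangle+\tfrac\kappa2\tau^2 .$$

Near the origin, $f_i$ is strongly convex in $\tau$. By the implicit function theorem, its local minimizer $T_i(z)$ is smooth and has the stated form. Writing $\phi_i(z)=f_i(z,T_i(z))$, we have

$$f_i(z,\tau)-\phi_i(z)=\Theta\big((\tau-T_i(z))^2\big).$$

It remains to make $\sum_i\phi_i$ vanish to order $2L$. By (D1),

$$\sum_i\phi_i(z)=\tfrac12\Big(k-\frac kd-(d-1)\frac kd\Big)\|z\|^2+O(\|z\|^3)=O(\|z\|^3).$$

Suppose that $\sum_i\phi_i=P+O(\|z\|^{j+1})$, where $P$ is homogeneous of degree $j$ and $3\le j<2L$. By (D3), we can write $P(z)=\sum_ic_i\big((d-1)\langle v_i,z\rangle\big)^j$. Replace $h_i(\tau)$ by $h_i(\tau)-c_i\tau^j$, and let $\tilde T_i$ and $\tilde\phi_i$ be the new minimizer and minimum. Evaluating each function at the minimizer of the other gives

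$$-c_i\tilde T_i(z)^j\le\tilde\phi_i(z)-\phi_i(z)\le-c_iT_i(z)^j .$$

Both bounds equal $-c_i\big((d-1)\langle v_i,z\rangle\big)^j+O(\|z\|^{j+1})$. Hence $\sum_i\tilde\phi_i=O(\|z\|^{j+1})$, and the lemma follows by induction on $j$. ∎

**3.3 The point sets.** Let

$$m=\Big\lfloor\min\Big\{\frac n{3k},\ \varepsilon^{-(L-1)/(2L)}\Big\}\Big\rfloor,\qquad\rho=m^{-1/(L-1)},\qquad\sigma=\rho/m=\rho^L .$$

Then $\varepsilon\le\sigma^2$. By the hypotheses of Theorem 1.1, we may assume that $m$ exceeds any given constant. Let $I=\{-m\sigma,\dots,-\sigma,0,\sigma,\dots,m\sigma\}$. A *cluster* consists of the $k$ disjoint sets $x_i(I)$. Its tuples are indexed by $\boldsymbol\tau\in I^k$, and we define the *reduced cost*

$$R(\boldsymbol\tau)=c\big(x_1(\tau_1),\dots,x_k(\tau_k)\big)+\sum_ih_i(\tau_i).$$

**LEMMA 3.2.** *There is a constant $C\ge2k$ such that, with $\lambda=8C\sigma^2$:*

*(i) every tuple has $R\ge-C\sigma^2$;*

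*(ii) there are $\Omega(m^d)$ tuples with $R\le C\sigma^2$, any two of which agree in at most $t$ coordinates;*

*(iii) only $O(m^d)$ tuples have $R<\lambda$.*

*Proof.* At $(z,\boldsymbol\tau)=(0,0)$, the function $\sum_i\|z-x_i(\tau_i)\|$ has gradient $0$ and Hessian $k(1-1/d)I$ with respect to $z$, by (D1). By the implicit function theorem, for each $\boldsymbol\tau\in I^k$ it has a critical point $z$ with $\|z\|=O(\rho)$. By convexity, this point is a median. Applying Lemma 3.1 at this median and using $\rho^{2L}=\sigma^2$ proves (i).

The same application shows that if $R(\boldsymbol\tau)=O(\sigma^2)$, then $\boldsymbol\tau$ is within $O(\sigma)$ of $(T_1(z),\dots,T_k(z))$ for some $z$ with $\|z\|=O(\rho)$. These points $z$ are covered by $O(m^d)$ balls of radius $\sigma$. The $T_i$ are Lipschitz, so each ball accounts for $O(1)$ tuples. This proves (iii) for any constant $C$.

For (ii), let $\|z\|\le\rho/d$, so that $|T_i(z)|\le\rho$. Let $\tau_i(z)$ be an element of $I$ nearest to $T_i(z)$. By Lemma 3.1, $R(\boldsymbol\tau(z))=O(\sigma^2)$. If $\tau_i(z)=\tau_i(z')$, then

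$$\sigma\ge|T_i(z)-T_i(z')|\ge(d-1)|\langle v_i,z-z'\rangle|-O(\rho\|z-z'\|).$$

If this holds for $t+1$ indices, then (D2) gives $\|z-z'\|\le C'\sigma$ for a constant $C'$. It therefore suffices to let $z$ range over a grid of spacing $2C'\sigma$ in the ball of radius $\rho/d$. ∎

Take $J=\lfloor n/(k(2m+1))\rfloor=\Omega(n/m)$ translates of the cluster, at mutual distance at least $3k$. Let $X_i$ be the union of their $i$th sets. We regard tuples as $k$-subsets of $U=X$.

Give each translate $x$ of $x_i(\tau)$ the weight $h(x)=h_i(\tau)\ge-2$, and set $R(\boldsymbol x)=c(\boldsymbol x)+\sum_ih(x_i)$ for every tuple. A tuple that meets two clusters has $c\ge3k$, so its reduced cost is at least $k>\lambda$.

Let $E$ consist of the tuples of Lemma 3.2(ii) in all clusters, and let $F$ consist of all tuples with $R<\lambda$. Then $|E|=\Omega(nm^{d-1})$, and each member of $E$ intersects at most $\Delta=O(m^d)$ members of $F$.

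**3.4 Analysis.** The following is a version of the factorization theorem of [18, 28] for our programs.

**LEMMA 3.3.** *Let $P\ne\varnothing$ be the feasible set of a program with variable vector $\xi$ and constraint blocks $\xi_1,\dots,\xi_s$. If an affine function $\psi$ is nonnegative on $P$, then on $P$ we have $\psi=\psi_0+\sum_{j=1}^s\psi_j(\xi_j)$, where $\psi_0\ge0$ is a constant and each $\psi_j$ is affine and nonnegative on $P$.*

*Proof.* Let $P_0$ be the affine space defined by the equations. For $j\ge1$, let $P_j$ consist of all vectors whose $j$th block agrees with that of some point of $P$. Then $P=\bigcap_{j=0}^sP_j$. Linear maps preserve relative interiors, so a relative interior point of $P$ lies in the relative interior of every $P_j$.

For convex sets with a common relative interior point, every linear function $\ell$ that is bounded below on their intersection splits as $\ell=\sum_j\ell_j$ with $\inf_P\ell=\sum_j\inf_{P_j}\ell_j$ [23, Corollary 16.4.1]. Apply this to the linear part of $\psi$. All the infima are finite, so $\ell_0$ is constant on $P_0$, and $\ell_j$ depends only on $\xi_j$ for $j\ge1$. Take $\psi_j=\ell_j-\inf_{P_j}\ell_j$ for $j\ge 1$ and $\psi_0=\inf_P\psi$. ∎

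*Proof of Theorem 1.1.* Each $e\in E$ defines an input consisting of $k$ point masses, whose optimum is $c(e)\le2k\le C$. By averaging, some outcome of the randomized formulation satisfies the right inequality of (1.2) for at least half of these inputs. Fix this program, and discard the other members of $E$. Since $\varepsilon\le\sigma^2$, each remaining $e$ has a feasible point $\xi^e$, with the corresponding masses, such that

$$\omega(\xi^e)\le c(e)+2C\sigma^2 .\tag{3.2}$$

Let $y\subseteq U$ be free. Every tuple $\boldsymbol x$ satisfies

$$R(\boldsymbol x)+C\sigma^2+\lambda(k-1-|\boldsymbol x\cap y|)\ge0.\tag{3.3}$$

Indeed, if $|\boldsymbol x\cap y|\le k-1$, this follows from $R\ge-C\sigma^2$. Otherwise $\boldsymbol x\subseteq y$, so $\boldsymbol x\notin F$ and $R(\boldsymbol x)\ge\lambda$.

At every feasible point we have $\omega\ge\mathrm{opt}(\boldsymbol\mu)$. Averaging (3.3) over an optimal random tuple in (1.1) therefore shows that the affine function

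$$\psi^y=k-1+\frac1\lambda\Big(\omega+C\sigma^2+\sum_i\sum_{x\in X_i}\big(h(x)-\lambda\mathbf 1[x\in y]\big)\mu_i(x)\Big)$$

is nonnegative on the feasible set. Moreover, $\psi^y(\xi^e)=r_e-|e\cap y|$, where $r_e$ does not depend on $y$. By (3.2) and Lemma 3.2(ii),

$$r_e\le k-1+4C\sigma^2/\lambda=k-\tfrac12.$$

Lemma 3.3 now gives

$$M(e,y)=\big(k-\tfrac12-r_e\big)+\psi^y_0+\sum_{j=1}^s\psi_j^y(\xi^e_j).$$

This expresses $M$ as a sum of $s+2$ nonnegative matrices of rank at most $q+1$. By Theorem 1.2 and (3.1), $s=\Omega(nm^{d-1-\eta/2})$. Finally, $m=\Omega(\min\{n,\varepsilon^{-1/2}\}^{1-1/L})$ and $(1-1/L)(d-1-\eta/2)\ge d-1-\eta$. ∎

**Remark:** Zero masses are not the source of the hardness. The proof of Theorem 1.2 tolerates an additive error of $1/(16G)$ in every entry of $M$. We may therefore replace the point masses by sufficiently close inputs in which every $\mu_i$ has support exactly $X_i$.

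## 4 A Nearly Matching Linear Program

We now prove Theorem 1.3. After changing $\varepsilon$ by a constant factor, we may assume that $\varepsilon=m^{-2}$ for a power of two $m\ge2$, and it suffices to achieve the factor $1+O(\varepsilon)$. Logarithms are to base 2. We construct a directed network, and then compress its flow LP.

**4.1 Network construction.** Choose sets $N_j\subseteq X$ for $j\in\mathbb{Z}$ as follows. For all sufficiently small $j$, let $N_j=X$. For larger $j$, let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances greater than $2^j$. Every point of $X$ is then within $2^{j+1}$ of $N_j$.

Let $b=3+2\log\varepsilon^{-1}$. For $x\in N_j$, call $(x,j)$ *active* if some point of $X$ lies at distance between $2^{j-b}$ and $2^{j+b}$ from $x$.

**LEMMA 4.1.** *There are $O(nb)$ active pairs.*

*Proof.* Each $x$ has $O(b)$ indices $j$ with $x\in N_j\setminus N_{j+b+2}$. Now consider an active pair with $x\in N_{j+b+2}$. Its witness is within $2^{j-b-1}$ of a point $x'\in N_{j-b-2}$, and $0<\|x-x'\|\le2^{j+b+1}$. Hence $x'\notin N_{j+b+2}$, so each $x'$ arises for only $O(b)$ indices $j$. The pair $(x',j)$ determines $x$, because the points of $N_{j+b+2}$ are more than $2^{j+b+2}$ apart. ∎

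Let $\mathbb{G}_j=(2^j/m)\mathbb{Z}^d$. The *box* of an active pair $(x,j)$ is $\mathbb{G}_j\cap(x+[-2^{j+3},2^{j+3}]^d)$. Let $Y$ be the union of $X$ and all boxes. The network contains, in both directions, the $O(|Y|)$ edges of a Euclidean 2-spanner of $Y$ [11].

For each box and each $t\in\{2^ja/m:a=1,\dots,m\}$, we add a *gadget* consisting of $d+1$ new copies of the box, called layers $0,\dots,d$. It has three kinds of arcs:

1. an arc of cost $t/2$ from each point of the box to its copy in layer $0$;
2. for $1\le l\le d$, an arc of cost $(u_l-v_l)^2/(2t)$ from $u$ in layer $l-1$ to $v$ in layer $l$, whenever $u$ and $v$ agree outside coordinate $l$;
3. an arc of cost $0$ from each point of layer $d$ to its original in $Y$.

Auricchio et al. [6] use such layers for the squared distance. Passing through our gadget from $u$ to $v$ costs

$$\frac t2+\frac{\|u-v\|^2}{2t}\ge\|u-v\|.\tag{4.1}$$

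Hence the shortest-path distance $\pi$ in the network dominates the Euclidean distance on $Y$.

**LEMMA 4.2.** *For every tuple $\boldsymbol x$ there is a point $y\in Y$ with $\sum_i\pi(x_i,y)\le(1+O(\varepsilon))\,c(\boldsymbol x)$.*

*Proof.* To *round* a point to $\mathbb{G}_j$ means to move it to a random corner of its grid cell, without changing its expectation. Different points are rounded independently.

Let $z$ be a median and $r=c(\boldsymbol x)/k$. Let $x_0$ be a point of the tuple nearest to $z$, and put $\ell=\|z-x_0\|\le r$. If $\ell\le\varepsilon r$, replace $z$ by $x_0$, and set $\ell=0$ and $y=x_0$. This increases $\sum_i\|x_i-z\|$ by at most $\varepsilon c(\boldsymbol x)$.

Otherwise, let $y$ be the rounding of $z$ to $\mathbb{G}_{\lceil\log\ell\rceil}$. In this case the unit vectors from $z$ to the $x_i$ sum to zero. Those pointing to within $\ell/2$ of $x_0$ make an angle of at most $30^\circ$ with $x_0-z$, so there are fewer than $2k/3$ of them. At most $k/3$ of the $x_i$ are farther than $3r$ from $z$. Hence the tuple contains a point $x'$ with

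$$\ell/2\le\|x'-x_0\|\le4r\le4\ell/\varepsilon.\tag{4.2}$$

*The route.* Fix a point $x$ of the tuple with $D=\|x-z\|>0$, and note that $D\ge\ell$. On the segment $xz$, mark the points at distances $D/2,D/4,\dots,\varepsilon D$ from $x$. Also mark those at distances $D/2,D/4,\dots$ from $z$, stopping at the first distance that is at most $\max\{\ell,\varepsilon D\}$. Round a mark at distance $\lambda$ from the nearer endpoint to $\mathbb{G}_{\lceil\log\lambda\rceil}$.

A *hop* is the segment between consecutive marks. If $\ell\ge\varepsilon D$, the segment from the last mark to $z$ is also a hop. Consider a hop of length $\lambda$, and let $j=\lceil\log\lambda\rceil$. Then $\varepsilon D\le2^j\le D$, and each end of the hop is rounded to $\mathbb{G}_j$ or to $\mathbb{G}_{j+1}\subset\mathbb{G}_j$.

*Each hop lies in a box.* A hop on the side of $x$ is within $2\lambda$ of $x$. A hop on the side of $z$ has $\lambda\ge\ell/2$, so it is within $4\lambda$ of $x_0$. Let $\hat x\in N_j$ be within $2^{j+1}$ of $x$ or $x_0$, respectively. Both rounded ends lie in $\hat x+[-2^{j+3},2^{j+3}]^d$.

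Some point of the tuple is at distance between $D/4$ and $4D/\varepsilon$ from $x_0$: take $x$ if $D\ge2\ell$, and the point of (4.2) otherwise. Since $\|\hat x-x_0\|\le4D$, either this point or $x_0$ is at distance between $D/8$ and $8D/\varepsilon$ from $\hat x$. Thus $(\hat x,j)$ is active. When $\ell>0$, taking $x=x_0$ also shows that $y\in Y$.

*The cost.* The rounded ends $u,v$ of the hop satisfy $\mathbb{E}\|u-v\|^2=\lambda^2+O(\varepsilon\lambda^2)$. Use the gadget in which $t$ is $\lambda$ rounded up to a multiple of $2^j/m$. By (4.1), the expected cost is

$$\lambda+\frac{(t-\lambda)^2+O(\varepsilon\lambda^2)}{2t}=(1+O(\varepsilon))\lambda .$$

The spanner joins $x$ to the first rounded mark at cost $O(\varepsilon D)$. If $\ell<\varepsilon D$, it also joins the last rounded mark to $y$ at cost $O(\varepsilon D)$. Hence $\mathbb{E}[\pi(x,y)]\le(1+O(\varepsilon))D$. Summing over the tuple proves the lemma. ∎

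**4.2 Compressing the flow LP.** Consider the LP that chooses a distribution $\nu$ on $Y$ and, for each $i$, a flow from $\mu_i$ to $\nu$ in the network, minimizing the total cost. By (4.1), Lemma 4.2, and (1.1), it is an $O(\varepsilon)$-formulation.

The arcs between two consecutive layers form $O(m^{d-1})$ complete bipartite graphs, one for each grid line. Each has $r=O(m)$ vertices per side, and its costs are proportional to $(a-a')^2$ for $1\le a,a'\le r$.

**LEMMA 4.3.** *The minimum cost of transporting $\alpha\in\mathbb{R}^r_{\ge0}$ to $\beta\in\mathbb{R}^r_{\ge0}$ of equal total mass, under the costs $(a-a')^2$, is the value of a minimization LP of size $O(r\log r)$ in which $\alpha$ and $\beta$ appear linearly.*

*Proof.* Let $A_a=\sum_{l\ge a}\alpha_l$ and $B_a=\sum_{l\ge a}\beta_l$. A plan puts mass at most $\min\{A_a,B_{a'}\}$ on $[a,r]\times[a',r]$, and the monotone plan attains all these bounds. The minimum cost is therefore

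$$\sum_aa^2(\alpha_a+\beta_a)-2\sum_{a,a'}\min\{A_a,B_{a'}\}.$$

Let $W\in\mathbb{R}^{2r}$ be the concatenation of $A$ and $B$. Both $A$ and $B$ are nonincreasing, so

$$\sum_{a,a'}\min\{A_a,B_{a'}\}=\sum_{l<l'}\min\{W_l,W_{l'}\}-\sum_a(a-1)(A_a+B_a).$$

The first sum on the right is the minimum of $\langle W,\cdot\rangle$ over the convex hull of the permutations of $(0,1,\dots,2r-1)$. Goemans [17] showed that this polytope is a projection of one defined by $O(r\log r)$ inequalities. By LP duality, the minimum equals the value of a maximization LP of size $O(r\log r)$ with $W$ on the right-hand side. It enters the cost with a negative coefficient, which gives the required minimization LP. ∎

Replace every bipartite graph, in each of the $k$ flows, by the LP of Lemma 4.3. There are $O(n\log m)$ boxes and $m$ gadgets per box. The total size is

$$O(k\cdot n\log m\cdot m\cdot m^{d-1}\cdot m\log m)=O(nk\,m^{d+1}\log^2m).$$

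This proves Theorem 1.3.

## 5 Exact Linear Programs in the Plane

To prove Theorem 1.4, we show that the values of a small LP satisfy an algebraic relation that the costs of planar medians can avoid. The dimension count is that of Shoup and Smolensky [26], which Lokam [21] applied to square roots of primes. Fiorini et al. [16] used a related transcendence argument for generic polygons.

**LEMMA 5.1.** *Fix $M$ inputs, given as vectors in $\{0,1\}^N$, and an integer $s$. Let $D=N+s+2$, and suppose that $2^M>(MD+1)^{D^2}$. There is a finite set of nonzero multilinear polynomials over $\mathbb{Q}$ with the following property. If an LP with at most $s$ inequalities has finite values on these inputs, then the vector of its $M$ values is a root of one of the polynomials.*

*Proof.* Pad the LP to exactly $s$ inequalities. Project its feasible set onto the masses, the objective, and the $s$ slacks. The image is defined by nonnegativity of the slacks and fewer than $D$ linear equations. Collect the coefficients of these equations in a vector $\theta\in\mathbb{R}^{D^2}$.

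Fixing the masses to the $j$th input leaves a polyhedron that contains no line, so the optimum is attained at a vertex. By Cramer's rule, it equals $P_j(\theta)/Q_j(\theta)$ with $Q_j(\theta)\neq 0$. Here $P_j$ and $Q_j$ are integer polynomials of degree at most $D$, drawn from a finite list that does not depend on $\theta$.

For each of the finitely many choices of these polynomials, consider the $2^M$ products

$$\prod_{j\in S}P_j\prod_{j\notin S}Q_j,\qquad S\subseteq\{1,\dots,M\}.$$

They lie in a $\mathbb{Q}$-vector space of dimension at most $(MD+1)^{D^2}$, so they satisfy a nontrivial linear relation. Evaluating this relation at $\theta$ and dividing by $\prod_jQ_j(\theta)$ gives the required multilinear equation. ∎

*Proof of Theorem 1.4.* Let $k=4r$, and let $Q\ge b^r$ and $R$ be large parameters. For $1\le i\le r$ and $0\le a<b$, let $u_{i,a}$ be the unit vector in the closed upper half-plane with first coordinate $1-ab^{i-1}/Q$. Set $X_i=\{Ru_{i,a}:0\le a<b\}$, and let $X_{r+i}$ be its reflection in the horizontal axis. Of the other $2r$ sets, $r$ equal $\{(0,1)\}$ and $r$ equal $\{(0,-1)\}$.

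For a prime $p<b^r$, write $p=\sum_ia_ib^{i-1}$ in base $b$. Let $\boldsymbol x^p$ be the tuple that selects each $Ru_{i,a_i}$ and its reflection. By symmetry and convexity, it has a median on the horizontal axis. Thus $c(\boldsymbol x^p)-2rR$ is the minimum over $\xi\in\mathbb{R}$ of

$$2r\sqrt{\xi^2+1}+2\sum_{i=1}^r\big(\|Ru_{i,a_i}-(\xi,0)\|-R\big).$$

This function is at least $2r\sqrt{\xi^2+1}-2(r-p/Q)\xi$, and it converges pointwise to that expression as $R\to\infty$. Its minimum therefore tends to $2\sqrt{r^2-(r-p/Q)^2}$. It follows that

$$\lim_{Q\to\infty}\lim_{R\to\infty}\sqrt{\frac Q{8r}}\,\big(c(\boldsymbol x^p)-2rR\big)=\sqrt p.\tag{5.1}$$

Let $M$ be the number of primes below $b^r$. By Chebyshev's bound, $M=\Omega(b^r/(r\log b))$. Apply Lemma 5.1 to the point-mass inputs given by the tuples $\boldsymbol x^p$, with $N\le kb$ and $s=\lfloor b^{k/9}\rfloor$. Since $D^2=O(b^{2k/9})$ and $b^r=b^{k/4}$, its hypothesis holds for all sufficiently large $k$, uniformly in $b\ge2$. Let $Z\subset\mathbb{R}^M$ be the union of the zero sets of the resulting polynomials. It is closed and does not depend on the positions of the points.

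The products of square roots of distinct primes are linearly independent over $\mathbb{Q}$ [8], so $(\sqrt p)_p\notin Z$. By (5.1), we can choose $Q$ and then $R$ so that the vector

$$\Big(\sqrt{Q/(8r)}\,\big(c(\boldsymbol x^p)-2rR\big)\Big)_p$$

is not in $Z$. By continuity of $c$, this remains true after moving all points slightly to rational positions. An exact LP with at most $s$ inequalities would have this vector of values once its objective is shifted and scaled. This contradicts Lemma 5.1. ∎

## 6 Conclusion

We showed that the factor $\varepsilon^{-2d}$ in the size of the LP of [1] can be reduced to about $\varepsilon^{-(d+1)/2}$. We also showed that no formulation of bounded arity and near-linear size in $n$ achieves an exponent below $(d-1)/2$. Three questions remain.

- What is the exact exponent between $(d-1)/2$ and $(d+1)/2$, and does it depend on whether $k$ is bounded?
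- Does Theorem 1.1 extend to semidefinite programs with blocks of unbounded order?
- Theorem 1.4 relies on exactness. Does the planar problem have an $\varepsilon$-formulation that is an LP of size polynomial in $n$, $k$, and $\log\varepsilon^{-1}$?
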